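\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=\textup{\roman*)}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\D}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
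\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Herm}{Herm}

\begin{document}
\title[An Order--Dimension Law for Measure-Valued CARMA Processes]{A Sharp Order--Dimension Law for Measure-Valued CARMA Processes with Finite Propagation Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study spatially homogeneous continuous-time autoregressive moving-average (CARMA) processes whose response to a point shock is a finite signed measure on $\R^d$ spreading at finite speed. We prove that for autoregressive order $p$ the set of propagation velocities has dimension at most $p^2-1$, whatever the moving-average part and the lower-order terms. Stationary positive processes attain the bound for every $p$, and we find all positive extremal kernels: they solve a matrix version of the telegraph equation and are built from complex Wishart laws. For isotropic kernels with finite non-zero speed the sharp bound is $d\le 4p-5$, against $d\le 2p-1$ without a moving-average part. We also identify the convex ambit cones that occur, and show that a positive CARMA equation with constant-coefficient differential operators either has finite speed or scales diffusively.
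\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine how many spatial dimensions a homogeneous measure-valued CARMA process of given order can reach when shocks travel at finite speed, and which positive processes reach the maximum.

Benth, Karbach and Khedher \cite{BKK} introduced measure-valued CARMA processes as models for non-negative quantities distributed over space. Their construction extends the scalar and matrix-valued models of \cite{Bro,TC,BK}. They relate positivity to complete monotonicity of the transfer function, give examples with scalar and bounded convolution coefficients, and observe that the processes are ambit fields. A typical feature of ambit models is a light cone, outside which a shock is not felt \cite{BNBV,NV}. This raises the converse question of which light cones are compatible with CARMA dynamics of order $p$.

\subsection{CARMA Equations in Space and Time}
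If the coefficients of a CARMA model commute with the translations of $\R^d$, its stationary output has the form
\begin{equation}\label{eq:Y}
Y_t=\int_{(-\infty,t]} k_{t-s}*\D L_s .
\end{equation}
Here $L$ is a measure-valued L\'evy subordinator, and the measure $k_t$ is the response at time $t$ to a unit point shock. Order $p$ means that each Fourier mode of $k_t$ solves a linear differential equation of order $p$ in $t$ with constant coefficients. We say that $k$ has \emph{finite speed} if its \emph{velocity set}
\begin{equation}\label{eq:V}
\cV=\overline{\operatorname{conv}}\,\bigcup_{t>0}t^{-1}\supp k_t
\end{equation}
is bounded. The cone over $\cV$, reflected and translated, is then the smallest closed convex cone containing the ambit set of a point. Finite speed forces \eqref{eq:Y} to solve a partial differential equation $P(\partial_t,\nabla)Y=Q(\partial_t,\nabla)\dot L$, see Proposition~\ref{prop:local}.

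\subsection{Order, Dimension and Ambit Sets}
The fundamental solution of the telegraph equation is a measure for $d\le3$ and not for $d\ge4$. Our main result, Theorem~\ref{thm:main}, shows that this is one case of a law valid at all orders. Every finite-speed kernel of order $p$, positive or signed, satisfies
\begin{equation}\label{eq:law}
\dim\cV\le p^2-1 .
\end{equation}
For $p\ge2$, equality forces the moving-average part to be trivial and $\cV$ to be an affine copy of the complex $p\times p$ density matrices. The positive kernels with equality are exactly those of the \emph{matrix telegraph equations}
\begin{equation}\label{eq:telegraph}
\Big[\det\Big(\partial_t I+\sum_{i=1}^d S_i\,\partial_{x_i}+B\Big)-c\Big]Y=b\,\dot L,\qquad b>0,\quad c\ge0,
\end{equation}
where $B,S_1,\dots,S_d$ are Hermitian and $I,S_1,\dots,S_d$ span the Hermitian $p\times p$ matrices.

Rotation invariance changes the growth from quadratic to linear. By Theorem~\ref{thm:iso}, an isotropic kernel of order $p\ge2$ with finite non-zero speed exists if and only if $d\le4p-5$. A purely autoregressive one exists if and only if $d\le2p-1$. In both cases there are stationary positive examples, so a moving-average part nearly doubles the admissible dimension at large orders.

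Two further results describe the scope of \eqref{eq:law}. For a positive kernel governed by a differential equation, the only alternative to finite speed is diffusive scaling (Theorem~\ref{thm:pawula}). The cones over the bounded velocity sets are exactly the duals of hyperbolicity cones, and in the plane the bounded velocity sets of order $p$ are the numerical ranges of $p\times p$ matrices (Corollary~\ref{cor:ambit}). All results concern spatially homogeneous models.

\subsection{Hyperbolic Equations and Riesz Kernels}
We deduce \eqref{eq:law} from a statement about arbitrary rational Laplace transforms. If a signed measure on a pointed cone has transform $Q/P$ with $\deg P=p$, then its support spans at most $p^2$ dimensions (Theorem~\ref{thm:general}).

The closest earlier result is due to Wei \cite[Theorem 1.2]{Wei}, in the line of work started by Scott and Sokal \cite{SS}. If $P_0$ is a \emph{homogeneous} hyperbolic polynomial of degree $p$ in $n$ essential variables and $P_0^{-\alpha}$, $\alpha>0$, is the transform of a \emph{positive} measure, then $n\le p+\alpha p(p-1)$, with equality only for determinants of simple Euclidean Jordan algebras. By scaling, this gives \eqref{eq:law} for positive kernels with constant $Q$. The scaling argument breaks down in the presence of a numerator, because the leading forms of $P$ and $Q$ may cancel. In our isotropic example \eqref{eq:isoexample} the scaling limit does not depend on space at all. Moreover, for $2p-1<d\le4p-5$ that kernel is positive although the reciprocal of the leading form of $P$ is not the transform of any measure.

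Our proof works at high frequency, separately on each sheet of the characteristic variety. Curvature of a sheet forces its amplitude to decay. This is the mechanism in Brenner's work on hyperbolic systems in Lebesgue spaces \cite{Bre66,Bre73}. The key step is that the resultant of $P$ and $Q$ limits the total decay of all the amplitudes. The total curvature in turn bounds the dimension, by a real version of Zak's codegree inequality \cite{Zak}, which we prove directly. The kernel of \eqref{eq:telegraph} with $B=0$ and $c=0$ is a classical rank-one Wishart measure \cite{FK}, and for $d=2$ it is the numerical measure of Gallay and Serre \cite{GS}. Related isotropic kernels occur in the theory of random flights \cite{GO}.

\subsection{Layout of the Article}
Section~\ref{sec:setting} introduces the processes and relates finite speed, locality and hyperbolicity. Section~\ref{sec:law} proves the dimension bound for rational Laplace transforms and treats the case of equality. Section~\ref{sec:processes} returns to CARMA processes and contains the extremal examples, the isotropic law and the description of the ambit cones.

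\section{Spatially Homogeneous CARMA Processes}\label{sec:setting}

In this section, we describe a CARMA process through its kernel and show that finite speed makes the transfer function rational in all variables.

\subsection{Kernels and Stationary Solutions}
Let $M(\R^d)$ be the space of finite real signed measures with the total variation norm, and let $M_+(\R^d)$ be its positive cone. We write $\hat\mu(\xi)=\int\E^{-\I\xi\cdot x}\mu(\D x)$. The \emph{leading form} $P_0$ of a polynomial $P$ is its homogeneous part of highest degree.

\begin{definition}\label{def:kernel}
A \emph{CARMA kernel} is a family $(k_t)_{t\ge0}$ in $M(\R^d)$, not identically zero, with $\|k_t\|\le C\E^{at}$ for some $C,a\in\R$ and with the following property. There is $p\in\mathbb N$ such that, for every $\xi\in\R^d$, the function $t\mapsto\hat k_t(\xi)$ is continuous and
\[
H(\lambda,\I\xi):=\int_0^\infty\E^{-\lambda t}\,\hat k_t(\xi)\D t,\qquad\lambda>a,
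\]
is rational in $\lambda$ with a denominator of degree at most $p$. The least such $p$ is the \emph{order}. The kernel is called
\begin{enumerate}
\item \emph{positive} if all $k_t\ge0$, and \emph{stable} if one can take $a<0$;
\item \emph{isotropic} if all $k_t$ are invariant under the orthogonal group;
\item of \emph{finite speed} if the set $\cV$ in \eqref{eq:V} is bounded;
\item \emph{local} if $H=Q/P$ with coprime real polynomials $P,Q$ in $(\lambda,\theta)\in\C\times\C^d$, where $P$ is monic in $\lambda$; and \emph{purely autoregressive} if in addition $Q$ is constant.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:damping}
Consider a state-space model of \cite{BKK} on $L^1(\R^d)^p$ whose semigroup, input and output operators commute with translations. These operators are convolutions with matrices of finite measures, and at each frequency the semigroup is a $p\times p$ matrix exponential. A non-zero input--output kernel is therefore a CARMA kernel of order at most $p$. Definition~\ref{def:kernel} is less restrictive, since it asks nothing of the state process.

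Replacing $k_t$ by $\E^{-\beta t}k_t$ with $\beta$ large makes a kernel stable. It changes neither the order, nor $\cV$, nor any of the other properties above.
\end{remark}

We regard a two-sided $M_+(\R^d)$-valued subordinator as a random measure $\dot L(\D s,\D y)$ on $\R\times\R^d$ with stationary independent increments in time. Then \eqref{eq:Y} can be defined path by path.

\begin{proposition}\label{prop:stationary}
Let $k$ be a stable CARMA kernel and let $\EE\log^+\dot L((0,1]\times\R^d)<\infty$. Then
\[
Y_t(A)=\int_{(-\infty,t]\times\R^d}k_{t-s}(A-y)\,\dot L(\D s,\D y)
\]
defines a strictly stationary $M(\R^d)$-valued process. It is $M_+(\R^d)$-valued if $k$ is positive. If $k$ is local, then almost surely $P(\partial_t,\nabla)Y=Q(\partial_t,\nabla)\dot L$ in the sense of distributions.
\end{proposition}

\begin{proof}
By the Borel--Cantelli lemma, $\sum_{m\ge0}\E^{am}\dot L((-m-1,-m]\times\R^d)$ is almost surely finite for $a<0$. Hence the integral converges absolutely in total variation for all $t$. Stationarity and positivity follow from the formula. If $k$ is local, then $\kappa=k_t(\D x)\D t$ satisfies $P(\partial)\kappa=Q(\partial)\delta_0$, and Fubini's theorem gives the equation for $Y=\kappa*\dot L$.
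\end{proof}

\subsection{Causal Measures with Rational Laplace Transform}
Put $n=d+1$, $z=(\lambda,\theta)$ and $\be=(1,0)\in\R^n$, where $d=0$ is allowed. A real form $P_0$ with $P_0(\be)\neq0$ is \emph{hyperbolic} if $w\mapsto P_0(z+w\be)$ has only real roots for every real $z$. Its \emph{hyperbolicity cone} $\Gamma$ is the component of $\{P_0\ne0\}$ containing $\be$. The closed dual cone is denoted by $\Gamma^*$.

\begin{definition}
A real signed Radon measure $\kappa$ on $\R^n$ is \emph{causal} if it is supported in $\{(t,x):|x|\le v_0t\}$ and $\int\E^{-at}\D|\kappa|<\infty$, for some $v_0,a>0$. We denote by $K$ the closed convex cone generated by its support, and put
\[
H(\lambda,\theta)=\int\E^{-\lambda t-\theta\cdot x}\,\kappa(\D t,\D x).
\]
We call $\kappa$ \emph{rational of degree $p$} if $H=Q/P$ with coprime real polynomials and $P$ has total degree $p\ge1$.
\end{definition}

The next lemma collects facts from the theory of hyperbolic equations. For homogeneous completely monotone functions, the hyperbolicity in i) is in \cite{SS,MR}. Part iii) is a consequence of Svensson's theorem \cite{Sve}, and we include a short proof.

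\begin{lemma}\label{lem:hyp}
Let $\kappa$ be causal and rational of degree $p$.
\begin{enumerate}
\item $P_0$ is hyperbolic, and $\deg\big(Q-\kappa(\{0\})P\big)<p$.
\item $K=\Gamma^*$.
\item If $\zeta\in\R^n$ and $w=0$ is a root of multiplicity $\nu$ of $P_0(\zeta+w\be)$, then $\tau\mapsto P(z+\tau\zeta)$ has degree at most $p-\nu$ for every $z\in\C^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The interior $\Omega$ of $K^*$ contains $\be$, and $H$ is holomorphic on the tube $a\be+\Omega+\I\R^n$. If $P$ had a zero there, $Q=HP$ would vanish on an open piece of an irreducible component of $\{P=0\}$, contradicting coprimality. Hurwitz's theorem, applied to $\tau^{-p}P(a\be+\tau z)$, now shows that $P_0$ has no zero in $\Omega+\I\R^n$. By homogeneity, $P_0$ is hyperbolic and $\Omega\subseteq\Gamma$. For $z\in\Omega$, dominated convergence gives $H(a\be+\tau z)\to\kappa(\{0\})$ as $\tau\to\infty$. This proves the degree bound.

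ii) From $\Omega\subseteq\Gamma$ we get $\Gamma^*\subseteq K$. Conversely, $P_0(\be)\ne0$, and $P(\I\eta+w\be)\neq0$ for real $\eta$ and $\Re w>a$. By G\aa rding's theorem \cite[Theorem 12.5.1]{Hor}, such an operator $P(\partial)$ has a fundamental solution $E$ supported in $\Gamma^*$. Convolving $P(\partial)\kappa=Q(\partial)\delta_0$ with $E$ gives $\kappa=Q(\partial)E$, so $K\subseteq\Gamma^*$.

iii) For real $\eta$, the roots $w$ of $P(\I\eta+w\be)$ satisfy $\Re w\le a$, and the real part of their sum does not depend on $\eta$. Their real parts are therefore uniformly bounded. Fix a real $\eta$ and expand the roots of $P(\I\eta+\I\tau\zeta+w\be)$ in Puiseux series at $\tau=\infty$. All of them are $O(\tau)$, and exactly $\nu$ are $o(\tau)$. Suppose one of the latter has leading term $\gamma\tau^\beta$ with $\gamma\ne0$ and $0<\beta<1$. Following it along $\arg\tau=0$ and $\arg\tau=\pi$ gives $\Re\gamma=\Re(\gamma\E^{\I\pi\beta})=0$, which is impossible. These $\nu$ roots are thus bounded, and $P(\I\eta+\I\tau\zeta)=O(\tau^{p-\nu})$. The claim follows for $z\in\I\R^n$, hence for all $z$.
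\end{proof}

We always normalize $P_0(\be)=1$, so that $P$ is monic of degree $p$ in $\lambda$. Removing the atom of $\kappa$ at the origin changes neither $P$ nor $K$. Whenever $P$ is monic in $\lambda$ and coprime to $Q$, the resultant
\begin{equation}\label{eq:res}
\cR(\theta)=\prod_{\lambda:\,P(\lambda,\theta)=0}Q(\lambda,\theta),
\end{equation}
with roots counted by multiplicity, is a non-zero polynomial.

\subsection{Finite Speed and Locality}
Let $k$ be a finite-speed CARMA kernel. Then $\kappa=k_t(\D x)\D t$ is causal. Since $t\mapsto k_t$ is vaguely continuous,
\begin{equation}\label{eq:cone}
K=\{(t,tv):t\ge0,\ v\in\cV\},\qquad\dim K=\dim\cV+1 .
\end{equation}
Definition~\ref{def:kernel} imposes no regularity on the dependence of the coefficients on $\xi$. Finite speed supplies it.

\begin{proposition}\label{prop:local}
A finite-speed CARMA kernel of order $p$ is local, and $\kappa$ is rational of degree $p$.
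\end{proposition}

\begin{proof}
For each $\xi$, write $H(\lambda,\I\xi)=Q_\xi(\lambda)/P_\xi(\lambda)$ with $P_\xi$ monic of degree $p$ and $\deg Q_\xi<p$. Choose $\xi_0$ where this fraction is reduced, and fix distinct $\lambda_1,\dots,\lambda_{2p}>a$. The equations
\[
Q_\xi(\lambda_l)=H(\lambda_l,\I\xi)P_\xi(\lambda_l),\qquad l=1,\dots,2p,
\]
form a square linear system for the coefficients. By finite speed, it depends analytically on $\xi$. At $\xi_0$ its solution is unique: for any solution $(\tilde P,\tilde Q)$, the polynomial $\tilde QP_{\xi_0}-Q_{\xi_0}\tilde P$ has degree less than $2p$ and has $2p$ zeros. Hence the coefficients are analytic on a ball around $\xi_0$, and on this ball $\hat k_t(\xi)=\sum_j h_j(\xi)t^j/j!$ is jointly analytic.

The bound $|\partial_\xi^\alpha\hat k_t(\xi)|\le(v_0t)^{|\alpha|}\|k_t\|$ gives $\partial^\alpha h_j=0$ for $|\alpha|>j$, so each $h_j$ is a polynomial. The identity $Q_\xi=P_\xi\sum_jh_j\lambda^{-j-1}$ yields a linear system for the coefficients of $P_\xi$ with matrix $(h_{i+j})_{0\le i,j<p}$. This Hankel matrix is invertible at $\xi_0$, because the fraction is reduced there. Thus the coefficients of $P_\xi$, and then those of $Q_\xi$, are rational in $\xi$.

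By analytic continuation, $H$ is a real rational function whose reduced denominator $P$ has $\deg_\lambda P\le p$. It is not a polynomial, since it tends to zero as $\lambda\to\infty$. By Lemma~\ref{lem:hyp}, $P$ can be taken monic in $\lambda$, with $\deg P=\deg_\lambda P$. Minimality of the order gives $\deg P=p$.
\end{proof}

The next theorem says how a positive local kernel can fail to have finite speed. For $p=1$ it is the classical restriction to spatial order two, due to Marcinkiewicz \cite{Mar} and Pawula \cite{Paw}. The proof rests on the same ridge property of Laplace transforms as Marcinkiewicz's theorem.

\begin{theorem}\label{thm:pawula}
Let $k$ be a positive local CARMA kernel with $P=\lambda^p-\sum_{j=1}^pA_j(\theta)\lambda^{p-j}$. Put $\rho=\max_j(\deg A_j)/j$, where the zero polynomial is given degree $0$. Then $\rho\in\{0,1,2\}$, and $k$ has finite speed if and only if $\rho\ne2$.
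\end{theorem}

\begin{proof}
Let $F(t,\theta)$ be the sum of the residues of $\E^{\lambda t}H(\lambda,\theta)$. It is entire in $\theta$, and $F(t,\I\xi)=\hat k_t(\xi)$. Since $k_t\ge0$, it follows that $F(t,\theta)=\int\E^{-\theta\cdot x}k_t(\D x)$ for all complex $\theta$. In particular, $|F(t,\theta)|\le F(t,\Re\theta)$. Let $\Lambda(\theta)$ be the largest real part of a root of $P(\cdot,\theta)$. The last bound shows that $H(\cdot,\theta)$ has no pole in $\{\Re\lambda>\Lambda(\Re\theta)\}$. Hence
\begin{equation}\label{eq:ridge}
\Lambda(\theta)\le\Lambda(\Re\theta)
\end{equation}
when $\cR(\theta)\neq0$, and by continuity for all $\theta\in\C^d$.

Suppose $\rho>0$. For $\omega\in\R^d$, let $\alpha_j$ be the coefficient of $u^{j\rho}$ in $A_j(u\omega)$, taken to be zero if $j\rho\notin\mathbb N$. Choose $\omega$ so that some $\alpha_j\ne0$. For every real $\phi$,
\[
\lim_{\tau\to\infty}\tau^{-\rho}\Lambda(\tau\E^{\I\phi}\omega)=\max_\gamma\Re(\gamma\E^{\I\rho\phi}),
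\]
where $\gamma$ runs through the roots of $\gamma^p-\sum_j\alpha_j\gamma^{p-j}$. Write a root of largest modulus as $M\E^{-\I\rho\phi_0}$ with $M>0$. Then \eqref{eq:ridge} gives
\[
\cos\big(\rho(\phi-\phi_0)\big)\le|\cos\phi|^\rho,\qquad\phi\in\R .
\]
Therefore $\phi_0$ and $\phi_0+2\pi/\rho$ both lie in $\pi\mathbb Z$, so $2/\rho\in\mathbb N$. Taking $\phi=\phi_0+\pi/2$ excludes $\rho<1$. Thus $\rho\in\{1,2\}$.

If $\rho\le1$, the roots of $P(\cdot,\theta)$ are $O(1+|\theta|)$. A contour estimate gives $F(t,\theta)\le C_t(1+|\theta|)^N\E^{v_0t|\theta|}$ for real $\theta$ and some $N,v_0$. Hence $k_t$ is supported in $\{|x|\le v_0t\}$. Conversely, finite speed implies $\deg P=p$ by Proposition~\ref{prop:local}, that is, $\rho\le1$.
\end{proof}

\section{The Dimension of a Rational Causal Measure}\label{sec:law}

In this section, we prove the following theorem. We write $\Herm_p$ for the real vector space of complex Hermitian $p\times p$ matrices, which has dimension $p^2$.

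\begin{theorem}\label{thm:general}
Let $\kappa$ be causal and rational of degree $p$, with $\kappa(\{0\})=0$.
\begin{enumerate}
\item $\dim K\le p^2$.
\item If $p\ge2$ and $\dim K=p^2$, then $Q$ is a constant $b$, and $P_0(z)=\det Z(z)$ for a linear surjection $Z\colon\R^n\to\Herm_p$ with $Z(\be)=I$.
\item If in addition $\kappa\ge0$, then $b>0$ and $P(z)=\det(Z(z)+B)-c$ for some $B\in\Herm_p$ and $c\ge0$.
\end{enumerate}
\end{theorem}

\subsection{The High-Frequency Expansion}\label{sec:expansion}
Let $\kappa$ be as in the theorem, with $d\ge1$. Since $\deg Q<p$, uniqueness of Laplace transforms gives
\begin{equation}\label{eq:partialFT}
\int_{x\in\R^d}\E^{-\I\xi\cdot x}\kappa(\D t,\D x)=F(t,\I\xi)\D t,\qquad F(t,\theta)=\frac1{2\pi\I}\oint\E^{\lambda t}H(\lambda,\theta)\D\lambda,
\end{equation}
for $t\ge0$, where the contour encloses all roots of $P(\cdot,\theta)$.

Choose a closed ball $U\subset\R^d$ on which the discriminant of the square-free part of $P_0$ does not vanish. Near $U$,
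\[
P_0(\lambda,\theta)=\prod_{j=1}^J\big(\lambda+\sigma_j(\theta)\big)^{\nu_j},\qquad\sum_j\nu_j=p,
\]
where the $\sigma_j$ are real, analytic and pointwise distinct. Let $r_j$ be the maximal rank on $U$ of the Hessian of $\sigma_j$, and put $\zeta_j(\omega)=(-\sigma_j(\omega),\omega)$ for $\omega\in U$.

The function $P(w\be+\I\tau\zeta_j(\omega))$ is a polynomial of total degree $p$ in $(w,\tau)$, with coefficients analytic in $\omega$. By Lemma~\ref{lem:hyp} iii),
\[
P(w\be+\I\tau\zeta_j(\omega))=\tau^{p-\nu_j}\big(\Pi_j(w,\omega)+O(\tau^{-1})\big).
\]
Here $\Pi_j$ has degree $\nu_j$ in $w$, with leading coefficient $\prod_{l\ne j}(\I\sigma_l-\I\sigma_j)^{\nu_l}\ne0$. Choose $R$ so that all roots of all $\Pi_j(\cdot,\omega)$, $\omega\in U$, lie in $\{|w|<R/2\}$. By Rouch\'e's theorem, for large $\tau$ the polynomial $P(\cdot,\I\tau\omega)$ has exactly $\nu_j$ roots in the disc of radius $R$ around $-\I\tau\sigma_j(\omega)$. These discs are disjoint, so they contain all the roots. Consequently,
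\begin{equation}\label{eq:split}
\begin{aligned}
F(t,\I\tau\omega)&=\sum_{j=1}^J\E^{-\I t\tau\sigma_j(\omega)}F_j(t,\omega,\tau),\\
F_j(t,\omega,\tau)&=\frac1{2\pi\I}\oint_{|w|=R}\E^{tw}H(w\be+\I\tau\zeta_j(\omega))\D w .
\end{aligned}
\end{equation}
The integrand has a uniformly convergent Laurent expansion at $\tau=\infty$, with finitely many positive powers. Also $F_j\not\equiv0$, since otherwise $H$ would have no pole in the $j$th disc and $\cR$ would vanish identically. There is therefore an integer $m_j$, the \emph{decay rate} of the $j$th sheet, such that
\begin{equation}\label{eq:amplitude}
F_j(t,\omega,\tau)=\tau^{-m_j}\big(F_j^0(t,\omega)+O(\tau^{-1})\big),\qquad F_j^0\not\equiv0 .
\end{equation}
The function $F_j^0$ is analytic. The expansion is uniform for $\omega\in U$ and bounded $t$, and may be differentiated in $t$.

If $Q_0\circ\zeta_j\not\equiv0$, the leading term of $H$ in \eqref{eq:split} is $(\I\tau)^{\deg Q}\tau^{\nu_j-p}Q_0(\zeta_j)/\Pi_j$, which has a pole inside the contour. Hence
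\begin{equation}\label{eq:generic}
m_j=p-\nu_j-\deg Q\qquad\text{if }Q_0\circ\zeta_j\not\equiv0 .
\end{equation}
In general $m_j$ depends on the lower-order terms, and it can exceed $p-1$.

\subsection{Curvature, Decay and Dimension}
The bound follows from three inequalities. The first uses that $\kappa$ is a measure.

\begin{lemma}\label{lem:curvature}
For every $j$, we have $r_j\le2m_j$. In particular, $m_j\ge0$.
\end{lemma}

\begin{proof}
By analyticity, there are $t_0>0$ and an interior point $\omega_0$ of $U$ such that $F_j^0(t_0,\omega_0)\neq0$ and the Hessian of $\sigma_j$ has rank $r_j$ at $\omega_0$. Take smooth bump functions $\varphi$ and $\chi$, supported close to $t_0$ and $\omega_0$, with $\iint\varphi\chi F_j^0\ne0$. Put
\[
\mathcal I(\tau)=\iint\varphi(t)\chi(\omega)\,\E^{\I t\tau\sigma_j(\omega)}F(t,\I\tau\omega)\D t\D\omega .
\]
Insert \eqref{eq:split}. Integration by parts in $t$ shows that the terms with index $l\ne j$ decay faster than any power of $\tau$. By \eqref{eq:amplitude}, $\tau^{m_j}\mathcal I(\tau)$ therefore has a non-zero limit.

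On the other hand, \eqref{eq:partialFT} gives
\[
\mathcal I(\tau)=\int\varphi(t)\Big(\int\chi(\omega)\,\E^{\I\tau(t\sigma_j(\omega)-\omega\cdot x)}\D\omega\Big)\kappa(\D t,\D x).
\]
The Hessian of $\sigma_j$ at $\omega_0$ has an invertible principal $r_j\times r_j$ submatrix. If $\supp\chi$ is small, stationary phase in the corresponding variables bounds the inner integral by $C\tau^{-r_j/2}$, uniformly in $x$ and in $t\in\supp\varphi$. This is Littman's estimate \cite{Lit}. As $|\kappa|$ is finite on $\supp\varphi\times\R^d$, we obtain $\mathcal I(\tau)=O(\tau^{-r_j/2})$.
\end{proof}

The second inequality says that a numerator can increase the decay on some sheets only within a fixed total.

\begin{lemma}\label{lem:resultant}
We have $\sum_j\nu_jm_j\le p^2-\sum_j\nu_j^2$.
\end{lemma}

\begin{proof}
Fix $\omega\in U$ at which the leading form of $\cR$ does not vanish. Then $|\cR(\I\tau\omega)|$ is bounded below for large $\tau$. Factor $P(\cdot,\I\tau\omega)=\prod_jP^{(j)}$ into monic polynomials according to the $J$ discs, and write
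\[
H(\cdot,\I\tau\omega)=\sum_jQ^{(j)}/P^{(j)},\qquad\deg Q^{(j)}<\nu_j .
\]
In the variable $w=\lambda+\I\tau\sigma_j(\omega)$, the coefficients of $P^{(j)}$ are bounded, and for large $w$,
\[
Q^{(j)}=P^{(j)}\sum_{l\ge0}\partial_t^lF_j(0,\omega,\tau)\,w^{-l-1}.
\]
Only the terms with $l<\nu_j$ contribute non-negative powers of $w$. By \eqref{eq:amplitude}, the coefficients of $Q^{(j)}$ in $w$ are thus $O(\tau^{-m_j})$. At a root $\lambda$ of $P^{(j)}$ we have $|w|<R$, so
\[
Q(\lambda,\I\tau\omega)=Q^{(j)}(\lambda)\prod_{l\ne j}P^{(l)}(\lambda)=O\big(\tau^{p-\nu_j-m_j}\big).
\]
Multiplying over all $p$ roots gives $\cR(\I\tau\omega)=O\big(\tau^{\sum_j\nu_j(p-\nu_j-m_j)}\big)$. The exponent must be non-negative.
\end{proof}

For the third inequality, assume that $K$ spans $\R^n$. On $\R\times U$, put $\ell_j(z)=\lambda+\sigma_j(\theta)$. By Newton's identities, each power sum $\sum_j\nu_j\ell_j^m$ extends to a form of degree $m$ on $\R^n$, namely the $m$th power sum of the roots of $w\mapsto P_0(z-w\be)$.

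The quadratic one is positive definite. Indeed, if it vanishes at $z$, then $P_0(\be+uz)=1$ for all real $u$. Thus $\be+\R z\subseteq\Gamma$, so $z$ annihilates $\Gamma^*=K$, and $z=0$. For the rest of this section we give $\R^n$ the inner product with $|z|^2=\sum_j\nu_j\ell_j(z)^2$. Let $g_j$ and $T_j$ be the gradient and the Hessian operator of $\ell_j$ for this inner product. Differentiating the first two power sums twice gives
\begin{equation}\label{eq:identities}
\sum_j\nu_jT_j=0,\qquad\sum_j\nu_j\big(g_j\otimes g_j+\ell_jT_j\big)=\mathrm{Id}.
\end{equation}

\begin{lemma}\label{lem:dimension}
Suppose that $K$ spans $\R^n$. At each point of $\R\times U$, the space $N=\bigcap_j\ker T_j$ satisfies
\[
N\subseteq\operatorname{span}(g_1,\dots,g_J),\qquad n-\dim N\le\tfrac12\sum_jr_j .
\]
\end{lemma}

\begin{proof}
For $v\in N$, \eqref{eq:identities} gives $v=\sum_j\nu_j\langle g_j,v\rangle g_j$, which is the first claim. The space $\bigoplus_j(\R^n/\ker T_j)$ has dimension at most $\sum_jr_j$ and carries the non-degenerate symmetric form $\bigoplus_j\nu_j\langle T_j\cdot,\cdot\rangle$. The diagonal image of $\R^n$ has dimension $n-\dim N$. By \eqref{eq:identities}, the form vanishes identically on this image, which therefore has at most half the dimension of the space.
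\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} i)]
We may regard $\kappa$ as a causal measure on the span of $K$, with the same time coordinate. Then $H$, $P$ and $Q$ factor through the restriction of linear functionals to this span. In all three parts of the theorem, we may therefore assume $\dim K=n$. For $n=1$ there is nothing to prove. Otherwise the three lemmas give
\begin{equation}\label{eq:chain}
n\le J+\tfrac12\sum_jr_j\le J+\sum_j\nu_jm_j\le p^2-\sum_j(\nu_j^2-1)\le p^2 .
\end{equation}
\end{proof}

\subsection{The Case of Equality}
A \emph{Euclidean Jordan algebra} is a Euclidean space with a commutative bilinear product and a unit, whose multiplication operators $L_z$ are symmetric and satisfy $[L_z,L_{z\circ z}]=0$. We use the following facts from \cite[Chapters II--V]{FK}. Such an algebra is a direct sum of simple ones; ranks add and determinants multiply. A simple algebra of rank $p\ge2$ has dimension $p+\mathsf a\,p(p-1)/2$ for an integer $\mathsf a$, and $\mathsf a=2$ only for $\Herm_p$.

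\begin{proof}[Proof of Theorem~\ref{thm:general} ii)]
Let $n=\dim K=p^2$. Equality in \eqref{eq:chain} gives $\nu_j=1$, $J=p$ and
\begin{equation}\label{eq:equality}
\tfrac12\sum_jr_j=\sum_jm_j=p(p-1).
\end{equation}

\emph{Step 1: $P_0$ is a Jordan determinant.} By Lemma~\ref{lem:dimension}, at every point of $\R\times U$ we have $\dim N=p$, and the $g_j$ form a basis of $N$. Since $\sum_jg_j\otimes g_j$ is the identity on $N$, this basis is orthonormal. Thus
\[
\langle g_j,g_l\rangle=\delta_{jl},\qquad T_jg_l=0 .
\]
Differentiating the second relation, and using the symmetry of third derivatives, gives $\partial_{g_l}T_j=-T_jT_l$. The left side is symmetric, so $T_j$ and $T_l$ commute. Hence all the operators $T_j$ and $g_l\otimes g_l$ at a given point commute.

Let $L_z$ be the Hessian at $z$ of the cubic form $\frac16\sum_j\ell_j^3$, and put $z\circ y=L_zy$. This product is bilinear and commutative, and $L_y=\partial_yL_z$. On $\R\times U$ we obtain
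\begin{align*}
L_z&=\sum_j\big(\ell_j\,g_j\otimes g_j+\tfrac12\ell_j^2T_j\big),\\
L_{g_l}&=g_l\otimes g_l+\ell_lT_l-\tfrac12\sum_j\ell_j^2T_jT_l .
\end{align*}
Since $\partial_{\be}\ell_j=1$, \eqref{eq:identities} also gives $L_{\be}=\mathrm{Id}$. The second formula shows that $g_l\circ g_j=\delta_{jl}g_l$. Taking the gradient of $\frac12|z|^2$ gives $z=\sum_j\ell_jg_j$, and then $\be=\sum_jg_j$. In particular, $L_{z\circ z}=\sum_l\ell_l^2L_{g_l}$ commutes with $L_z$. This polynomial identity extends to all $z$, so $\R^n$ is a Euclidean Jordan algebra with unit $\be$. Every $z\in\R\times U$ has minimal polynomial $\prod_j(w-\ell_j(z))$. Hence the rank is $p$ and the determinant is $P_0$.

\emph{Step 2: the algebra is simple.} Suppose it is a direct sum $V_1\oplus V_2$ with ranks $p_i\ge1$, units $\be_i$, determinants $\Delta_i$ and hyperbolicity cones $\Gamma_i$. Then $P_0=\Delta_1(z_1)\Delta_2(z_2)$ and $K=\Gamma_1^*\times\Gamma_2^*$. For $\zeta\in V_1$, the polynomial $P_0(\zeta+w\be)$ is divisible by $w^{p_2}$. By Lemma~\ref{lem:hyp} iii), $P$ has degree at most $p_1$ in $z_1$. Its part of degree $p_1$ in $z_1$ is $\Delta_1(z_1)\Delta_2(z_2)$ plus terms of lower degree in $z_2$.

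No non-zero directional derivative annihilates $\Delta_1$, and this is an open condition on forms of degree $p_1$. It is therefore satisfied by the leading form of $P(\cdot,z_2)$ for all $z_2$ near a large multiple of $\be_2$. For $z_2$ outside a proper algebraic subset, $P(\cdot,z_2)$ and $Q(\cdot,z_2)$ remain coprime. Fix $z_2\in a\be_2+\Gamma_2$ with both properties.

Let $\kappa_1$ be the image of $\E^{-\langle z_2,y_2\rangle}\kappa(\D y_1,\D y_2)$ under the projection to $V_1^*$. It is causal for the time coordinate $\langle\be_1,y_1\rangle$. Its transform is $H(\cdot,z_2)$, so it is rational of degree $p_1$. Its support spans $V_1^*$, since otherwise $H(\cdot,z_2)$ and its reduced denominator would be constant in some direction. Part i) gives $\dim V_1\le p_1^2$. In the same way $\dim V_2\le p_2^2$. Thus $n\le p_1^2+p_2^2<p^2$, a contradiction.

\emph{Step 3: $Q$ is constant.} The algebra is simple of rank $p$ and dimension $p^2$, so it is $\Herm_p$ and $P_0=\det$. This polynomial is irreducible, and each $\zeta_j(U)$ is Zariski dense in its zero set. Since $\deg Q<p$, we have $Q_0\circ\zeta_j\not\equiv0$. By \eqref{eq:generic}, $m_j=p-1-\deg Q$ for all $j$, and \eqref{eq:equality} gives $\deg Q=0$.
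\end{proof}

\subsection{Positive Extremal Measures}
We identify $\Herm_p$ with its dual through $\tr(ZX)$. For $l\ge1$, let $\mu_l$ be the image of $\pi^{-lp}$ times Lebesgue measure on $\C^{p\times l}$ under $G\mapsto GG^*$. These are the complex Wishart measures. The Gaussian integral and the volume of a ball give
\begin{equation}\label{eq:wishart}
\int\E^{-\tr(ZX)}\mu_l(\D X)=(\det Z)^{-l}\quad(Z>0),\qquad\mu_l\{\tr X\le t\}=\frac{t^{lp}}{(lp)!}.
\end{equation}
The measure $\mu_l$ is concentrated on the matrices of rank $\min(l,p)$.

\begin{proof}[Proof of Theorem~\ref{thm:general} iii)]
By ii), we may assume that $\kappa$ is a positive measure on the positive semidefinite cone, with transform $b/P(Z)$ for $Z>aI$, and that $P_0=\det$. Evaluating at large multiples of $I$ gives $b>0$. We view $P$ as a polynomial in the complex entries $Z_{\alpha\beta}$, with partial derivatives $\partial_{\alpha\beta}$.

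\emph{Step 1: $P$ is a combination of minors.} By Lemma~\ref{lem:hyp} iii), $P$ is affine in every direction $vv^*$, $v\in\C^p$. Comparing coefficients in $v$ and $\bar v$ gives
\begin{equation}\label{eq:minors}
(\partial_{\alpha\beta}\partial_{\gamma\delta}+\partial_{\alpha\delta}\partial_{\gamma\beta})P=0 .
\end{equation}
So the Taylor coefficients of $P$ are alternating in the row indices and in the column indices, which means that $P$ is a linear combination of minors. Its part of degree $p-1$ is therefore $\tr(B\adj Z)$, and $B$ is Hermitian because $P$ is real on $\Herm_p$. Multiplying $\kappa$ by $\E^{\tr(BX)}$ replaces $P(Z)$ by $P(Z-B)$. We may thus assume
\begin{equation}\label{eq:normalized}
\deg(P-\det)\le p-2,
\end{equation}
and we have to show that $P=\det-c$ with $c\ge0$.

\emph{Step 2: a scaling limit.} Split off the last row and column,
\[
Z=\begin{pmatrix}Z'&u\\u^*&s\end{pmatrix},\qquad X=\begin{pmatrix}X'&w\\w^*&y\end{pmatrix},
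\]
and put $D=\operatorname{diag}(1,\dots,1,\tau)$. By Step 1, $\tilde P=\partial_{pp}P$ depends only on $Z'$ and is affine in rank-one directions. Using \eqref{eq:minors}, we find as $\tau\to\infty$ that
\[
\tau^{-2}P(DZD)\longrightarrow s\tilde P(Z')-\sum_{\alpha,\beta<p}u_\alpha\bar u_\beta\,\partial_{\alpha\beta}\tilde P(Z')=s\tilde P(Z'-uu^*/s).
\]
The limit does not vanish near a large multiple of $I$. Put $f=b/\tilde P$. By the continuity theorem for Laplace transforms, on such a neighbourhood
\[
H_\infty(Z)=s^{-1}f(Z'-uu^*/s)
\]
is the transform of a positive measure $\kappa_\infty$ on the positive semidefinite cone.

At $u=0$ we have $H_\infty=f(Z')/s$, so $y>0$ holds $\kappa_\infty$-almost everywhere. For $\alpha<p$, both $\partial_{\alpha\alpha}\partial_{pp}H_\infty$ and $\partial_{\alpha p}\partial_{p\alpha}H_\infty$ equal $-s^{-2}\partial_{\alpha\alpha}f$ at $u=0$. Therefore
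\[
\int\big(yX'_{\alpha\alpha}-|w_\alpha|^2\big)\E^{-\tr(Z'X')-sy}\,\kappa_\infty(\D X)=0 .
\]
The Schur complement $X'-ww^*/y$ is positive semidefinite, and we have just shown that its diagonal vanishes almost everywhere. So $X'$ has rank at most one almost everywhere, and
\begin{equation}\label{eq:rankone}
(\partial_{\alpha\beta}\partial_{\gamma\delta}-\partial_{\alpha\delta}\partial_{\gamma\beta})f=0,\qquad\alpha,\beta,\gamma,\delta<p .
\end{equation}

\emph{Step 3: integration.} Put $\psi=\log\tilde P$. Apply \eqref{eq:minors} to $\tilde P=\E^{\psi}$ and \eqref{eq:rankone} to $\E^{-\psi}$, divide by the exponentials and subtract. This gives
\[
\partial_{\alpha\beta}\partial_{\gamma\delta}\psi=-\partial_{\alpha\delta}\psi\,\partial_{\gamma\beta}\psi .
\]
For the rational matrix function $M$ with $M_{\beta\alpha}=\partial_{\alpha\beta}\psi$, this reads $\D M=-M(\D Z')M$. By \eqref{eq:normalized}, $M(\tau I)=\tau^{-1}I+O(\tau^{-3})$. Hence $M$ is generically invertible, $M^{-1}-Z'$ is constant, and the constant is zero. It follows that $\tilde P=\det Z'$, that is, $\partial_{pp}(P-\det)=0$.

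Our assumptions are invariant under unitary conjugation. So $P-\det$ is constant in all directions $vv^*$, and these span $\Herm_p$. Thus $P=\det-c$ with $c\in\R$.

Finally, \eqref{eq:wishart} gives $\kappa=b\sum_{l\ge1}c^{l-1}\mu_l$. Therefore
\[
0\le\kappa\{\rank X\ge2,\ \tr X\le t\}=bc\,\frac{t^{2p}}{(2p)!}+O(t^{3p})\qquad\text{as }t\downarrow0,
\]
and $c\ge0$.
\end{proof}

\section{Measure-Valued CARMA Processes with Finite Speed}\label{sec:processes}

In this section, we apply Theorem~\ref{thm:general} to CARMA kernels and construct the examples that show sharpness. By Proposition~\ref{prop:stationary}, each stable positive kernel below yields a stationary $M_+(\R^d)$-valued process for every subordinator with a finite logarithmic moment.

\subsection{Matrix Telegraph Processes}
Let $\cD_p$ be the set of positive semidefinite $\varrho\in\Herm_p$ with trace one. Fix $B,S_1,\dots,S_d\in\Herm_p$, $b>0$ and $c\ge0$, and put $v(\varrho)=(\tr(S_i\varrho))_{i\le d}$. Let $\varrho_l=G_lG_l^*$, where $G_l$ is uniform on the unit sphere of $\C^{p\times l}$. Define
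\begin{equation}\label{eq:kernel}
k_t(A)=b\sum_{l\ge1}c^{l-1}\frac{t^{lp-1}}{(lp-1)!}\,\EE\Big[\E^{-t\tr(B\varrho_l)}\,\mathbf 1_A\big(t\,v(\varrho_l)\big)\Big].
\end{equation}
By \eqref{eq:wishart} in polar coordinates,
\[
H(\lambda,\theta)=\frac{b}{\det(\lambda I+\sum_i\theta_iS_i+B)-c}.
\]
So $k$ is the kernel of \eqref{eq:telegraph}. It is positive, has finite speed and order $p$, and is stable if $B>c^{1/p}I$. Its velocity set is $v(\cD_p)$, because the pure states $\varrho_1$ have convex hull $\cD_p$.

\begin{theorem}\label{thm:main}
Let $k$ be a finite-speed CARMA kernel of order $p$ on $\R^d$. Then
\[
\dim\cV\le p^2-1 .
\]
For $p\ge2$, the following statements hold.
\begin{enumerate}
\item If $\dim\cV=p^2-1$, then $k$ is purely autoregressive and $\cV$ is affinely isomorphic to $\cD_p$.
\item A positive kernel has $\dim\cV=p^2-1$ if and only if it is of the form \eqref{eq:kernel} with $I,S_1,\dots,S_d$ spanning $\Herm_p$. Stable kernels of this kind exist whenever $d\ge p^2-1$.
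\end{enumerate}
\end{theorem}

\begin{proof}
The bound follows from Proposition~\ref{prop:local}, \eqref{eq:cone} and Theorem~\ref{thm:general} i). In the case of equality, write the surjection in Theorem~\ref{thm:general} ii) as $Z=\lambda I+\sum_i\theta_iS_i$. Then $\Gamma=\{Z>0\}$, so $\cV=v(\cD_p)$ by Lemma~\ref{lem:hyp} ii). The map $v$ is injective on $\cD_p$ when $I,S_1,\dots,S_d$ span $\Herm_p$. This proves i), and shows that the kernels named in ii) attain equality. Conversely, Theorem~\ref{thm:general} iii) and uniqueness of Laplace transforms give \eqref{eq:kernel}.
\end{proof}

\begin{remark}
For $p=1$ the velocity set is a point, so a finite-speed process of order one can transport mass but cannot spread it. For $p=2$, take the Pauli matrices and $B=\beta I$. Then \eqref{eq:telegraph} becomes the telegraph equation $((\partial_t+\beta)^2-\Delta-c)Y=b\dot L$ on $\R^3$.
\end{remark}

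\subsection{Isotropic Processes}
Write $W=\lambda^2-\sum_i\theta_i^2$ for the symbol of the wave operator, and $(\alpha)_m$ for the rising factorial. The radial law in the next proof belongs to a known family of distributions with gamma-type moments, see \cite{Duf}.

\begin{lemma}\label{lem:ball}
Let $h\ge0$ and $l\ge1$ be integers with $d\le2h+2l+1$, and put $s=h+2l$. There is an isotropic random vector $V$ with $|V|\le1$ such that the kernel $\frac{t^{s-1}}{(s-1)!}\operatorname{Law}(tV)$ has transform $\lambda^{-h}W^{-l}$.
\end{lemma}

\begin{proof}
Let $\alpha_1\le\alpha_2$ be the numbers $l$ and $d/2$, and put $\beta_1=s/2$, $\beta_2=(s+1)/2$. Then $\alpha_1\le\beta_1$ and $\alpha_1+\alpha_2\le\beta_1+\beta_2$. We claim that
\[
g(u)=\E^{-\alpha_1u}+\E^{-\alpha_2u}-\E^{-\beta_1u}-\E^{-\beta_2u}\ge0,\qquad u>0 .
\]
This is clear if $\alpha_2\le\beta_2$. Otherwise the interval $[\alpha_1,\beta_1]$ lies to the left of $[\beta_2,\alpha_2]$ and is at least as long, and the claim follows because $\alpha\mapsto\E^{-\alpha u}$ is convex and decreasing.

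Let $T\ge0$ be infinitely divisible, without drift and with L\'evy density $g(u)/(u(1-\E^{-u}))$. Frullani's integral gives
\[
\EE\,\E^{-mT}=\frac{(l)_m\,(d/2)_m}{(s/2)_m\,((s+1)/2)_m},\qquad m=0,1,2,\dots
\]
Put $V=\E^{-T/2}\Theta$, with $\Theta$ uniform on the unit sphere and independent of $T$. We have $\EE(\theta\cdot\Theta)^{2m}=|\theta|^{2m}(1/2)_m/(d/2)_m$. Moreover, $(s)_{2m}=4^m(s/2)_m((s+1)/2)_m$ and $(2m)!=4^mm!\,(1/2)_m$. For real $\lambda>|\theta|$, the transform of the kernel is therefore
\[
\EE(\lambda+\theta\cdot V)^{-s}=\lambda^{-s}\sum_{m\ge0}\frac{(l)_m}{m!}\Big(\frac{|\theta|^2}{\lambda^2}\Big)^m=\lambda^{-h}W^{-l}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:iso}
Let $p\ge2$ and $d\ge1$.
\begin{enumerate}
\item An isotropic finite-speed CARMA kernel of order $p$ on $\R^d$ with $\cV\ne\{0\}$ exists if and only if $d\le4p-5$.
\item A purely autoregressive kernel with these properties exists if and only if $d\le2p-1$.
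\end{enumerate}
In both cases, the kernel can be chosen positive and stable.
\end{theorem}

\begin{proof}
Let $k$ be such a kernel. The normalized denominator $P$ is unique, so it is invariant under orthogonal transformations of $\theta$. In the notation of Section~\ref{sec:expansion}, it follows that $\sigma_j(\theta)=c_j|\theta|$, and that the set of the $c_j$ is symmetric about zero. Since $\cV\ne\{0\}$, Lemma~\ref{lem:hyp} ii) shows that some $c_j\ne0$. Thus $\nu=\sum_{c_j\ne0}\nu_j\ge2$. Each sheet with $c_j\ne0$ has $r_j=d-1$, and the remaining sheet, if present, has multiplicity $p-\nu$. Lemmas~\ref{lem:curvature} and~\ref{lem:resultant} give
\[
\tfrac12\nu(d-1)\le\sum_j\nu_jm_j\le p^2-(p-\nu)^2-\nu=\nu(2p-\nu-1).
\]
Hence $d\le4p-2\nu-1\le4p-5$. If $Q$ is constant, then $m_j\le p-1$ by \eqref{eq:generic}, and Lemma~\ref{lem:curvature} gives $d\le2p-1$.

For $d\le2p-1$, Lemma~\ref{lem:ball} provides a positive isotropic kernel with $H=1/(\lambda^{p-2}W)$. This proves ii), and also i) for $p=2$. For $p\ge3$ and $d\le4p-5$, consider
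\begin{equation}\label{eq:isoexample}
H=\frac{W}{\lambda^{p-2}W-1}=\sum_{l\ge0}\lambda^{-(p-2)(l+1)}W^{-l}.
\end{equation}
The term $l=0$ is the transform of $t^{p-3}\delta_0/(p-3)!$. For $l\ge1$, Lemma~\ref{lem:ball} applies because
\[
2(p-2)(l+1)+2l+1\ge4p-5\ge d .
\]
The resulting positive kernels have total masses $t^{s-1}/(s-1)!$ with distinct integers $s$, so their sum has mass at most $\E^t$. The fraction in \eqref{eq:isoexample} is reduced and $P_0=\lambda^{p-2}W$. Thus the order is $p$ and $\cV$ is the unit ball. Stability is obtained as in Remark~\ref{rem:damping}.
\end{proof}

For example, there is a stationary positive isotropic CARMA$(3,2)$ process with a spherical light cone on $\R^7$, whereas isotropic CAR$(3)$ kernels with such a cone exist only up to $\R^5$.

\subsection{Ambit Cones}
The possible shapes of $\cV$ follow by combining Section~\ref{sec:setting} with two known theorems. The first is Wei's \cite[Theorem 1.1 and Section 4.1]{Wei}: if $P_0$ is hyperbolic with $P_0(\be)=1$, then $P_0^{-m}$ is the Laplace transform of a positive measure on $\Gamma^*$ for all large $m$. The second is the Helton--Vinnikov theorem \cite{HV,LPR}: every such form of degree $p$ on $\R^3$ equals $\det(\lambda I+\theta_1S_1+\theta_2S_2)$ for real symmetric $p\times p$ matrices $S_1,S_2$. Its connection with numerical ranges was pointed out in \cite{HS}.

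\begin{corollary}\label{cor:ambit}
For a non-empty compact convex set $\cV\subset\R^d$, the following are equivalent.
\begin{enumerate}
\item $\cV$ is the velocity set of a CARMA kernel.
\item $\cV$ is the velocity set of a stable positive CARMA kernel.
\item $\{(\lambda,\theta):\lambda+\theta\cdot v>0\text{ for all }v\in\cV\}$ is a hyperbolicity cone.
\end{enumerate}
For $d=2$, the kernel in \textup{i)}, and likewise in \textup{ii)}, can be taken of order $p$ if and only if $\cV$ is the numerical range of a complex $p\times p$ matrix.
\end{corollary}

\begin{proof}
Clearly ii) implies i), and i) implies iii) by Proposition~\ref{prop:local} and Lemma~\ref{lem:hyp}. Assume iii), with hyperbolic form $P_0$, and choose an integer $m$ as in Wei's theorem. The positive measure with transform $P_0^{-m}$ is homogeneous of degree $s=m\deg P_0$. It is therefore $k_t(\D x)\D t$ with $k_t=\frac{t^{s-1}}{(s-1)!}\operatorname{Law}(tV)$, for a random vector $V\in\cV$. This kernel has velocity set $\cV$ by Lemma~\ref{lem:hyp} ii), and damping makes it stable.

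If $d=2$ and the order is $p$, the Helton--Vinnikov theorem and Lemma~\ref{lem:hyp} ii) give $\cV=v(\cD_p)$. By the Toeplitz--Hausdorff theorem, this is the numerical range of $S_1+\I S_2$. Conversely, \eqref{eq:kernel} realizes the numerical range of $S_1+\I S_2$ for all Hermitian $S_1,S_2$.
\end{proof}

\subsection{Multivariate Matrix-Exponential Distributions}
The laws on $\R_+^n$ with rational Laplace transform are the multivariate matrix-exponential distributions of Bladt and Nielsen \cite{BN}. Peralta \cite{Per} recently used a Wishart law to separate two of their subclasses. Theorem~\ref{thm:general} characterizes geometric sums of complex Wishart matrices by an extremal property within the whole class.

\begin{corollary}
Let $X$ be a random vector in $\R_+^n$ whose Laplace transform is rational, with reduced denominator of degree $p\ge2$. Then the support of $X$ spans a space of dimension at most $p^2$. If equality holds, then conditionally on $X\neq0$, the law of $X$ is that of an injective linear image of $\sum_{l=1}^{N}G_lG_l^*$. Here the $G_l$ are i.i.d.\ non-degenerate circular complex Gaussian vectors in $\C^p$, and $N\ge1$ is an independent geometric variable, possibly $N\equiv1$.
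\end{corollary}

\begin{proof}
Take the sum of the coordinates as time and remove the atom at the origin. Theorem~\ref{thm:general} gives the bound. In the case of equality, it shows that the remaining measure is an injective linear image of
\[
b\,\E^{-\tr(B\,\cdot)}\sum_{l\ge1}c^{l-1}\mu_l .
\]
This measure is finite only if $B>0$ and $c<\det B$. After normalization it is the stated law, with $\EE\,G_lG_l^*=B^{-1}$ and with $\mathbb P(N=l)$ proportional to $(c/\det B)^{l-1}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BNBV} O.~E. Barndorff-Nielsen, F.~E. Benth and A.~E.~D. Veraart, \emph{Ambit Stochastics}, Springer, 2018.
\bibitem{BK} F.~E. Benth and S. Karbach, Multivariate continuous-time autoregressive moving-average processes on cones, \emph{Stochastic Process. Appl.} 162 (2023), 299--337.
\bibitem{BKK} F.~E. Benth, S. Karbach and A. Khedher, Measure-valued CARMA processes, arXiv:2505.08852 (2025).
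\bibitem{BN} M. Bladt and B.~F. Nielsen, Multivariate matrix-exponential distributions, \emph{Stoch. Models} 26 (2010), 1--26.
\bibitem{Bre66} P. Brenner, The Cauchy problem for symmetric hyperbolic systems in $L_p$, \emph{Math. Scand.} 19 (1966), 27--37.
\bibitem{Bre73} P. Brenner, The Cauchy problem for systems in $L_p$ and $L_{p,\alpha}$, \emph{Ark. Mat.} 11 (1973), 75--101.
\bibitem{Bro} P.~J. Brockwell, L\'evy-driven CARMA processes, \emph{Ann. Inst. Statist. Math.} 53 (2001), 113--124.
\bibitem{Duf} D. Dufresne, $G$ distributions and the beta-gamma algebra, \emph{Electron. J. Probab.} 15 (2010), 2163--2199.
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.
\bibitem{GS} T. Gallay and D. Serre, Numerical measure of a complex matrix, \emph{Comm. Pure Appl. Math.} 65 (2012), 287--336.
\bibitem{GO} R. Garra and E. Orsingher, Random flights governed by Klein--Gordon-type partial differential equations, \emph{Stochastic Process. Appl.} 124 (2014), 2171--2187.
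\bibitem{HS} J.~W. Helton and I.~M. Spitkovsky, The possible shapes of numerical ranges, \emph{Oper. Matrices} 6 (2012), 607--611.
\bibitem{HV} J.~W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.
\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.
\bibitem{Lit} W. Littman, Fourier transforms of surface-carried measures and differentiability of surface averages, \emph{Bull. Amer. Math. Soc.} 69 (1963), 766--770.
\bibitem{Mar} J. Marcinkiewicz, Sur une propri\'et\'e de la loi de Gauss, \emph{Math. Z.} 44 (1939), 612--618.
\bibitem{MR} E. Mazzucchelli and P. Raman, Canonical forms as dual volumes, arXiv:2509.02239 (2025).
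\bibitem{NV} M. Nguyen and A.~E.~D. Veraart, Spatio-temporal Ornstein--Uhlenbeck processes: theory, simulation and statistical inference, \emph{Scand. J. Stat.} 44 (2017), 46--80.
\bibitem{Paw} R.~F. Pawula, Approximation of the linear Boltzmann equation by the Fokker--Planck equation, \emph{Phys. Rev.} 162 (1967), 186--188.
\bibitem{Per} O. Peralta, Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes, arXiv:2605.15395 (2026).
\bibitem{SS} A.~D. Scott and A.~D. Sokal, Complete monotonicity for inverse powers of some combinatorially defined polynomials, \emph{Acta Math.} 213 (2014), 323--392.
\bibitem{Sve} S.~L. Svensson, Necessary and sufficient conditions for the hyperbolicity of polynomials with hyperbolic principal part, \emph{Ark. Mat.} 8 (1970), 145--162.
\bibitem{TC} H. Tsai and K.~S. Chan, A note on non-negative continuous time processes, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 589--597.
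\bibitem{Wei} D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592 (2026).
\bibitem{Zak} F.~L. Zak, Determinants of projective varieties and their degrees, in \emph{Algebraic Transformation Groups and Algebraic Varieties}, Encyclopaedia Math. Sci. 132, Springer, 2004, 207--238.
\end{thebibliography}

\end{document}
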